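# The Price of Time in Causal Deep Learning: Sharp Complexity of Geometric Hypertransformers on Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric hypertransformers approximate causal maps from Euclidean time series to time series in a metric space. The available guarantees give accuracy on a finite time window, using a model that grows with the window. We show that one finite ReLU model can be accurate at all times, and we characterize the maps for which this is possible. We then determine what time costs. If one time step of a Hölder target carries $B$ bits at the required accuracy, then $\tau$ steps require order $\min\{\sqrt{B\tau},B\}$ parameters. The cost thus grows like the square root of the horizon and then stops growing. For Euclidean outputs our upper and lower bounds agree up to constants on every horizon, including the infinite one. For doubling and Wasserstein outputs they agree up to constants and an additive term that does not depend on the horizon.

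**MSC:** 68T07, 41A46, 41A65, 49Q22, 37B10.

## 1. Introduction

Deep learning models in finance and stochastic analysis often run for long periods on systems whose laws change over time. Their task is to approximate a *causal map* $F$, which turns a path $x=(x_n)_{n\in\mathbb Z}$ into outputs $F(x)_n$ depending only on the path up to time $n$. These outputs need not be vectors. They may, for instance, be conditional laws.

Acciaio, Kratsios and Pammer [1] introduced the *geometric hypertransformer* (GHT) for this task. An encoder reads the recent past, a decoder produces a point of the output metric space, and a *hypernetwork* updates the encoder's weights after each step.

Their main result, [1, Theorem 4.11], bounds the error by $\varepsilon$ times a time-dependent "compression rate". Outside a prescribed window this rate carries a factor $1/\varepsilon$, so the bound gives no accuracy there. The parameter count of their hypernetwork is at least linear in the length of the window, and no lower bound is given.

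We remove the compression rate and find the optimal dependence on the horizon. Informally, Theorems 4.3 and 4.6 say:

> *A causal map carrying $B$ bits per time step can be approximated over $\tau\le\infty$ steps by a GHT with about $\min\{\sqrt{B\tau},B\}$ parameters, and in general by no smaller one.*

The two regimes use different mechanisms. On short horizons the hypernetwork is a clock and the encoder stores everything. On long horizons the hypernetwork is a chaotic map of the plane which releases $B$ new bits at each step. Corollary 4.7 shows that, on the infinite horizon, no enlargement of the encoder or decoder can compensate for a small hypernetwork.

### Earlier Work

The closest results are those of Galimberti, Kratsios and Livieri [9] and of Arabpour et al. [2]. They extend the hypernetwork construction to Fréchet spaces and to manifolds of non-positive curvature. They keep the horizon finite, with a hypernetwork that grows with it.

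Guarantees valid at all times are classical for *time-invariant* maps with fading memory [4, 11]. Pan, Hutter and Bölcskei [20] obtain entropy-optimal bit counts in that setting, and linear time-varying systems are treated in [12]. Furuya, de Hoop and Peyré [7] obtain transformers that work for all sequence lengths, when the sequences sample a fixed interval more and more finely. Our targets are nonlinear, and their values at different times may be unrelated.

In the static case, the square-root law for real-valued functions on cubes is due to Yarotsky [26]. See [21, 18] for sharp width–depth versions, and [19] for domains of low Minkowski dimension. Maps into metric spaces are studied in [1, 15].

We use several known tools:

- bit extraction [3, 26] and shifted grids [26];
- multiscale coding of increments [14];
- perfect hashing by repeated fingerprinting [5, 17];
- the encoding of a shift by Cantor expansions [16, 22];
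- the counting of sign patterns of polynomials [10, 24].

The new points are the law in the horizon, its attainment without logarithmic loss, and its lower bound. The usual VC-dimension estimate for an unrolled recurrent network [10, 13] gives only $\sqrt B$. We instead count the itineraries of the single orbit that all inputs share.

### Organization of Paper

Section 2 fixes notation. Section 3 states the static results, and Section 4 states the main, dynamic results. Section 5 gives examples and Section 6 discusses limitations. All proofs of the stated results are in Section 7.

## 2. Preliminaries

We write $|\cdot|$ for the supremum norm of a vector or sequence, and $t_+=\max\{t,0\}$. Logarithms are in base $2$, and $\mathbb N$ contains $0$. For $B\ge1$ and $1\le\tau\le\infty$, put
$$\Phi(B,\tau)=\min\{\sqrt{B\tau},\,B\}.$$
For a bounded set $X\subseteq\mathbb R^D$, let $\operatorname{box}(X,\delta)$ be the largest number of cubes that meet $X$, over all translates of the partition of $\mathbb R^D$ into half-open cubes of side $\delta$.

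### 2.1. Feedforward Networks

A *network* with widths $d_0,\dots,d_{\ell+1}$ is a composition of affine maps $\mathbb R^{d_j}\to\mathbb R^{d_{j+1}}$, with $t\mapsto t_+$ applied coordinatewise between them. Its depth is $\ell$. It has $\sum_jd_{j+1}(d_j+1)$ parameters, zeros included.

Both trainable activation families of [1] contain the ReLU, so our upper bounds apply to them too.

### 2.2. QAS Spaces and Geometric Attention

The following notions come from [1]. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$.

**Definition 2.1 (QAS Space).** A *QAS space* is a metric space $(\mathscr Y,d_{\mathscr Y})$ with two further structures.

1. A *mixing function* $\eta$ sends $w\in\Delta_N$ and $y\in\mathscr Y^N$, for every $N$, to a point of $\mathscr Y$. For some constants $C_\eta,p\ge1$ and all $i\le N$,
$$d_{\mathscr Y}(\eta(w,y),y_i)\le C_\eta\Big(\sum_jw_j\,d_{\mathscr Y}(y_i,y_j)^p\Big)^{1/p}.\tag{2.1}$$
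2. *Quantization maps* $Q_q:\mathbb R^{D_q}\to\mathscr Y$ have increasing ranges whose union is dense.

The Euclidean projection onto $\Delta_N$ is
$$\Pi(u)_i=(u_i-\vartheta)_+,\tag{2.2}$$
where $\vartheta$ is the unique number for which these entries sum to one.

**Definition 2.2 (Geometric Transformer).** A *geometric transformer* is a map $z\mapsto\eta(\Pi(u(z)),y)$. Here $u$ is a network with $N$ outputs, and the *dictionary* $y=(y_1,\dots,y_N)$ consists of points in the range of some $Q_q$.

Its parameter count is that of $u$. The $ND_q$ numbers describing the dictionary are not included.

## 3. Static Case: Square-Root Rates into QAS Spaces

Without time, the input set enters the main term only through the square root of its box count.

**Theorem 3.1 (Efficient Geometric Transformers).** *Let $X\subseteq[-1,1]^d$ be non-empty, let $\mathscr Y$ be a QAS space, and let $f:X\to\mathscr Y$. Fix $\varepsilon>0$ and $\delta\in(0,1]$. Suppose that $d_{\mathscr Y}(f(x),f(x'))\le\varepsilon$ whenever $|x-x'|\le\delta$, and that $N$ closed balls of radius $\varepsilon$ cover $f(X)$. Put $M=\operatorname{box}(X,\delta)$.*

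*Then some geometric transformer is within $9C_\eta\varepsilon$ of $f$ on $X$ and has at most*
$$c\,d^7\Big(\sqrt{M\log(2N)}+N+\log(2M)\log(2/\delta)\Big)$$
*parameters, where $c$ is an absolute constant.*

The occupied cubes may be scattered arbitrarily, and storing their addresses would cost a logarithmic factor. The next result avoids storing them.

**Proposition 3.2 (Memorization without Logarithmic Loss).** *Let $R\ge2$ and $b\ge1$ be integers, and let $S\subseteq\{0,\dots,R-1\}$ have $M\ge1$ elements. Every map $S\to\{0,\dots,2^b-1\}$ is computed by a network of width $O(1)$ and depth $O(\sqrt{Mb}+b+\log(2M)\log R)$.*

For bounded $b$ and $R$ polynomial in $M$, this gives $O(\sqrt M)$ parameters. The constant-width constructions of [23, 27] give $O(\sqrt{M\log M})$.

## 4. Dynamic Case: Approximation on Every Horizon

### 4.1. Paths and Memory

Fix $T\in\mathbb N\cup\{\infty\}$, and put
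$$I=\{n\in\mathbb Z:|n|\le T\},\qquad\tau=2T+1.$$
Let $\mathscr K\subseteq(\mathbb R^d)^{\mathbb Z}$ be a non-empty set of paths. Given weights $\lambda_j\ge0$, the *history* of $x$ at time $n$ is
$$\pi_nx=(\lambda_jx_{n-j})_{j\ge0}.$$
Let $\mathscr Z=\bigcup_{n\in I}\pi_n\mathscr K$ be the set of all histories.

**Assumption 4.1 (Fading Histories).** The numbers $\sup_{z\in\mathscr Z}|z_j|$ are at most $1$, and they tend to $0$ as $j\to\infty$.

For $\delta\in(0,1]$, let $m$ be the least non-negative integer such that $|z_j|\le\delta/2$ for all $j>m$ and $z\in\mathscr Z$. Set
$$D=d(m+1),\qquad M=\operatorname{box}\big(\{(z_0,\dots,z_m):z\in\mathscr Z\},\delta\big).\tag{4.1}$$

The *range* of a map $F:\mathscr K\to\mathscr Y^{\mathbb Z}$ is $\{F(x)_n:x\in\mathscr K,\ n\in I\}$. Its *modulus* is
$$\omega_F(\delta)=\sup\big\{d_{\mathscr Y}(F(x)_n,F(x')_n):\ n\in I,\ x,x'\in\mathscr K,\ |\pi_nx-\pi_nx'|\le\delta\big\}.$$
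We measure errors with no normalizing factor:
$$\operatorname{err}_T(F,\hat F)=\sup_{n\in I}\sup_{x\in\mathscr K}d_{\mathscr Y}(F(x)_n,\hat F(x)_n).$$

### 4.2. The Model

**Definition 4.2 (Geometric Hypertransformer).** A *GHT with horizon* $H\in\mathbb N\cup\{\infty\}$ is a map
$$\hat F(x)_n=\rho\big(f_{\theta_n}(x_{n-m},\dots,x_n)\big)$$
for some $m\in\mathbb N$. The *encoder* $f_\theta$ is a network with parameter vector $\theta\in\mathbb R^P$, and the *decoder* $\rho$ is a geometric transformer. The *hypernetwork* is a network $h:\mathbb R^P\to\mathbb R^P$, and
$$\theta_{n+1}=h(\theta_n)\ \text{ for }-H\le n<H,\qquad\theta_{n+1}=\theta_n\ \text{ otherwise}.$$
The *size* of $\hat F$ is the total parameter count of the encoder, decoder and hypernetwork.

For finite $H$ this is the model of [1]. Taking $H=\infty$ means that the hypernetwork is never switched off, which is necessary for accuracy at all times. Indeed, if $H<\infty$, a constant path has an eventually constant output, so the target $F(x)_n=(-1)^n$ is missed by at least $1$.

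### 4.3. Main Result: Universality without a Compression Rate

**Theorem 4.3 (Uniform Approximation on Every Horizon).** *Let $\mathscr Y$ be a QAS space, let $T\le\infty$, and suppose Assumption 4.1 holds. Let $F:\mathscr K\to\mathscr Y^{\mathbb Z}$, $\varepsilon>0$ and $\delta\in(0,1]$ satisfy $\omega_F(\delta)\le\varepsilon$. Suppose that $N$ closed balls of radius $\varepsilon$ cover the range of $F$.*

*Then there is a GHT $\hat F$, with horizon $T$ and a dictionary of $N$ points, such that*
$$\operatorname{err}_T(F,\hat F)\le9C_\eta\varepsilon.$$
*With $D$ and $M$ as in (4.1), its size is at most*
$$c\,D^7\Big(\Phi\big(M\log(2N),\tau\big)+N+\log(2M)\log(2/\delta)\Big),$$
*where $c$ is an absolute constant. Its shape is recorded in Table 1. If $T=\infty$, then $(\theta_n)_{n\in\mathbb Z}$ is bounded and is the only two-sided orbit of $h$ through $\theta_0$.*

**Table 1.** The networks in Theorem 4.3, up to absolute constants. Here $\Phi=\Phi(M\log(2N),\tau)$.

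| Network | Hidden width | Depth |
|---|---|---|
| Encoder | $D$ | $D\Phi+D\log(2N)+D^2\log(2M)\log(2/\delta)$ |
| Decoder | $D$ | $D^5\log(2N)$ |
| Hypernetwork | $1$ | $D\Phi$ |

For continuous maps the hypotheses hold automatically on finite horizons. On the infinite horizon they are necessary, in the following sense.

**Corollary 4.4 (The Approximable Maps).**

1. *Let $T<\infty$, and let $\mathscr K$ be compact in the product topology. Let $F$ be causal, with each $x\mapsto F(x)_n$ continuous. Then GHTs make $\operatorname{err}_T(F,\cdot)$ arbitrarily small.*
2. *Let $T=\infty$, $\lambda_j=2^{-j}$, and $\mathscr K=K^{\mathbb Z}$ with $K\subseteq[-1,1]^d$ compact. Suppose $\eta$ is continuous in $w$. Then $F$ is an $\operatorname{err}_\infty$-limit of GHTs with bounded parameter sequences if and only if its range is totally bounded and $\omega_F(\delta)\to0$ as $\delta\to0$.*

Part 1 needs neither Hölder regularity nor the "approximable complexity" condition of [1]. Applied to the finite-complexity surrogate in that condition, it recovers the estimate of [1, Theorem 4.11] on the window.

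### 4.4. Main Result: The Optimal Size

Let $\alpha\in(0,1]$ and $\mathscr C\subseteq\mathscr Y$. Let $\mathcal F$ be the class of maps $F:\mathscr K\to\mathscr C^{\mathbb Z}$ such that
$$d_{\mathscr Y}(F(x)_n,F(x')_n)\le|\pi_nx-\pi_nx'|^\alpha\qquad\text{for all }n,x,x'.$$
Let $W(\varepsilon,T)$ be the least $W$ such that each $F\in\mathcal F$ admits a GHT $\hat F$ of size at most $W$ with $\operatorname{err}_T(F,\hat F)\le\varepsilon$. The architecture, horizon and dictionary may all depend on $F$.

A lower bound must restrict $\eta$, since (2.1) allows arbitrary computations to be hidden inside it. We ask only that mixing be linear in some directions.

**Definition 4.5 (Frame).** A $(J,r)$-*frame* in $\mathscr C$ consists of maps $\sigma:[-r,r]^J\to\mathscr C$ and $\varphi_1,\dots,\varphi_J:\mathscr Y\to\mathbb R$ such that, for all arguments:

- (F1) $d_{\mathscr Y}(\sigma(t),\sigma(t'))\le|t-t'|$ and $\varphi_j(\sigma(t))=t_j$;
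- (F2) $J^{-1}\sum_j|\varphi_j(y)-\varphi_j(y')|\le d_{\mathscr Y}(y,y')$;
- (F3) $\varphi_j(\eta(w,y))=\sum_iw_i\varphi_j(y_i)$.

**Theorem 4.6 (The Price of Time).** *Let $\lambda_j=1$ for $j\le m_0$, and $\lambda_j=0$ otherwise. Let $\mathscr K\subseteq([-1,1]^d)^{\mathbb Z}$ be mapped onto itself by the shift. Suppose that, for some $s>0$, the covering number of $\mathscr Z$ at radius $r\in(0,1]$ lies between positive constant multiples of $r^{-s}$. Consider any of the following output spaces.*

- *(a) $\mathscr Y=\mathbb R^k$ with convex combinations and $Q_q=\mathrm{id}$, and $\mathscr C=[-1,1]^k$.*
- *(b) $\mathscr Y$ is any QAS space. The set $\mathscr C$ is doubling, has covering numbers $O(r^{-s'})$ for $r\in(0,1]$ and some $s'>0$, and has a $(1,r_0)$-frame for some $r_0>0$.*
- *(c) $\mathscr Y=\mathscr C$ is the $1$-Wasserstein space over $[0,1]^k$, with convex combinations and empirical measures, and $s>\alpha k$.*

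*Let $B$ and $\Gamma$ be as in Table 2. Then there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and all $T\in\mathbb N\cup\{\infty\}$,*
$$c\,\min\{\sqrt{B\tau},B\}\ \le\ W(\varepsilon,T)\ \le\ C\big(\min\{\sqrt{B\tau},B\}+\Gamma\big).$$

**Table 2.** The quantities in Theorem 4.6.

| Outputs | $B$ | $\Gamma$ | Bounds match for all $T$ | Bounds match for $T=\infty$ |
|---|---|---|---|---|
| (a) Euclidean | $\varepsilon^{-s/\alpha}$ | $0$ | always | always |
| (b) Doubling | $\varepsilon^{-s/\alpha}$ | $\varepsilon^{-s'}$ | if $s\ge2\alpha s'$ | if $s\ge\alpha s'$ |
| (c) Wasserstein | $\varepsilon^{-s/\alpha-k}$ | $\varepsilon^{-3k}$ | if $s\ge5\alpha k$ | if $s\ge2\alpha k$ |

**Corollary 4.7 (The Hypernetwork Must Be Large).** *In the setting of Theorem 4.6, for each $\varepsilon\le\varepsilon_0$ there is an $F\in\mathcal F$ with the following property. Every GHT with $\operatorname{err}_\infty(F,\hat F)\le\varepsilon$ has at least $cB$ hidden neurons in its hypernetwork, however large its encoder and decoder are.*

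## 5. Examples

**Example 5.1 (Separable Metric Spaces).** Every non-empty separable metric space has a QAS structure, so Theorem 4.3 applies to it. This includes the adapted Wasserstein spaces.

To see this, restrict the barycenter argument of [1] to the vertices. Let $\eta(w,y)=y_a$, where $a$ is the first minimizer of $\sum_jw_jd_{\mathscr Y}(y_a,y_j)$. Then
$$d_{\mathscr Y}(y_a,y_i)\le\sum_jw_j\big(d_{\mathscr Y}(y_a,y_j)+d_{\mathscr Y}(y_j,y_i)\big)\le2\sum_jw_jd_{\mathscr Y}(y_i,y_j).$$
For every $Q_q$, take one fixed map from $\mathbb R$ onto a countable dense set.

**Example 5.2 (Gaussian Forecasts).** In the $1$-Wasserstein space over $\mathbb R$, with convex combinations, let
$$\mathscr C=\{\mathcal N(a,b^2):|a|\le1,\ 0\le b\le1\}.$$
The distance between two such laws is $\mathbb E|a-a'+(b-b')Z|$, with $Z$ standard normal. This is a norm of $(a-a',b-b')$, so $\mathscr C$ is doubling with $s'=2$. The curve $\sigma(t)=\mathcal N(t,1)$ and the mean form a $(1,1)$-frame. Hence case (b) applies.

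**Example 5.3 (Time-Dependent Transition Kernels).** Consider processes on $[0,1]^k$ whose next-step law is a $1$-Lipschitz function of the last $m_0+1\ge2$ states. This function may change arbitrarily with time. Case (c) applies with $\alpha=1$ and $s=k(m_0+1)$. The optimal size for accuracy $\varepsilon$ at all times is therefore of exact order $\varepsilon^{-k(m_0+2)}$.

**Example 5.4 (Exponentially Fading Memory).** Let $\mathscr K=([-1,1]^d)^{\mathbb Z}$ and $\lambda_j=\lambda^j$, with $0<\lambda<1$. Take outputs as in case (a) with $k=1$. Then, uniformly in $T$,
$$\log W(\varepsilon,T)=\tfrac12\beta+\tfrac12\min\{\beta,\log\tau\}+O(\log(1/\varepsilon)),\qquad\beta=\frac{d\log^2(1/\varepsilon)}{2\alpha^2\log(1/\lambda)}.$$

Indeed, $\mathscr Z$ is a product of intervals. At any scale $\delta\asymp\varepsilon^{1/\alpha}$, both the box count (4.1) and the size of a maximal $\delta$-spaced product grid have logarithm
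$$d\sum_j\big(\log(\lambda^j/\delta)\big)_++O(\log(1/\delta))=\beta+O(\log(1/\varepsilon)).$$
Apply Theorem 4.3 with $D=O(\log(1/\varepsilon))$ and $N=O(1/\varepsilon)$, and Proposition 7.7 with $J=1$. For $\alpha=1$, this class is a time-varying counterpart of the exponential class in [20].

## 6. Discussion

As in [1], we count real parameters. Our constructions use large weights and high precision, and we make no claim about training or stability under rounding.

Some cost of this kind is unavoidable. In the proof of Proposition 7.7, any single approximant serves at most a fraction $2^{-cB\tau}$ of the test targets. So any approximation scheme needs at least $cB\tau$ bits in the worst case, and no finite number of bits suffices when $T=\infty$.

Three limitations remain. We do not determine the optimal size in cases (b) and (c) when $\Gamma$ dominates. Our lower bounds concern ReLU networks, and do not cover the discontinuous activations of [1]. Finally, for $T=\infty$, Assumption 4.1 excludes paths that grow without bound, so these are covered only on finite horizons.

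## 7. Proofs

We describe networks as *programs* acting on real registers. The registers start as affine functions of the input, and the outputs are affine functions of their final contents. One *step* simultaneously replaces each register by an affine function of the registers, or by the positive part of such a function.

Since $t=t_+-(-t)_+$, a program with $k$ registers and $\ell$ steps is a network of hidden width at most $2k$ and depth $\ell$. A program is defined on all real inputs, although we often specify its behaviour only on some of them. Unless stated otherwise, it uses $O(1)$ working registers.

Write $[t]=\min\{1,t_+\}$. We use three elementary routines.

- **(P1) Tests and selection.** Minima, maxima and absolute values take $O(1)$ steps. So do the tests $\mathbf 1_{a\ge c}=[a-c+1]$ and $\mathbf 1_{a=c}=(1-|a-c|)_+$ on integers. The same holds for the product $\beta t=(t-A(1-\beta))_+$ of a bit $\beta$ and a number $t\in[0,A]$.
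- **(P2) Division.** Fix an integer $p\ge1$. The quotient and remainder of an integer $0\le a<2^\ell p$ on division by $p$ take $O(\ell)$ steps. For $j=\ell-1,\dots,0$, test whether $a\ge2^jp$, and subtract $2^jp$ if so.
- **(P3) Lookup.** Any real function $v$ on a set of $M$ integers takes $O(M)$ steps, by accumulating $\sum_cv(c)\mathbf 1_{a=c}$.

### 7.1. Proofs for the Static Case

The first lemma is standard bit extraction [3, 26].

**Lemma 7.1 (Consecutive Keys).** *Any map $v:\{0,\dots,M-1\}\to\{0,\dots,2^b-1\}$ is computed in $O(\sqrt{Mb}+b)$ steps.*

*Proof.* Let $q=\lceil\sqrt{M/b}\rceil$. Use (P2) to write the input as $iq+j$ with $0\le j<q$, in $O(\log(2M))$ steps.

Use (P3) to look up the integer whose digits in base $2^b$ are $v(iq),\dots,v(iq+q-1)$, padded with zeros if necessary. There are $\lceil M/q\rceil\le\sqrt{Mb}+1$ such integers.

Extract the digits from the top by (P2), and keep the one with index $j$ by (P1). This takes $O(qb)=O(\sqrt{Mb}+b)$ steps. ∎

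The next lemma implements the fingerprinting scheme of [17] as a network.

**Lemma 7.2 (Perfect Hashing).** *Let $S$, $M$ and $R$ be as in Proposition 3.2. Some injection $\iota:S\to\{0,\dots,4M-1\}$ is computed in $O(\sqrt M+\log(2M)\log R)$ steps.*

*Proof.* Fix a prime $p\in[R,2R]$, and put $S_0=S$. Given $S_l$ with $M_l\ge1$ elements, consider the hash functions of [5],
$$\psi_l(a)=\big((ua+v)\bmod p\big)\bmod2M_l,$$
with $u\in\{1,\dots,p-1\}$ and $v\in\{0,\dots,p-1\}$ chosen uniformly.

For distinct keys $a,a'$, the pair $(ua+v,ua'+v)$ is uniform on pairs of distinct residues modulo $p$. Given one residue, at most $(p-1)/(2M_l)$ of the others are congruent to it modulo $2M_l$. So two keys collide with probability at most $1/(2M_l)$.

Let $S_{l+1}$ consist of the keys of $S_l$ that collide with another key of $S_l$. Its expected size is at most $M_l/2$, so we can fix $u,v$ with $M_{l+1}\le M_l/2$. The process ends after at most $\log(2M)$ rounds.

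Let $\beta_l$ be the indicator of the positions hit by exactly one key of $S_l$. For $a\in S$, the first $l$ with $\beta_l(\psi_l(a))=1$ is the one for which $a\in S_l\setminus S_{l+1}$. For this $l$, put
$$\iota(a)=\psi_l(a)+\sum_{i<l}2M_i<4M.$$
This map is injective.

By (P2) and Lemma 7.1, round $l$ takes $O(\log R+\sqrt{M_l})$ steps. A flag register and (P1) select the first successful round. Finally, $\sum_l\sqrt{M_l}=O(\sqrt M)$. ∎

*Proof of Proposition 3.2.* Apply Lemma 7.2, and then Lemma 7.1 on $\{0,\dots,4M-1\}$. ∎

A continuous program cannot identify the cube containing a point near the boundary of that cube. We therefore use several grids, with a gate for each that records where it can be trusted.

Let $\delta\in(0,1]$ and $\ell=\lceil\log(2/\delta+1)\rceil$. For $z\in[-1,1]^D$ and integers $0\le\gamma\le D$ and $0\le e\le\ell$, define
$$t_i^\gamma=\frac{z_i+1}\delta+\frac\gamma{D+1}\in[0,2^\ell),\qquad\operatorname{key}_{\gamma,e}(z)=\sum_{i=1}^D2^{\ell(i-1)}\lfloor2^{-e}t_i^\gamma\rfloor<2^{\ell D}.$$
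The key identifies the cube containing $z$ in a grid of side $2^e\delta$. For fixed $\gamma$, these grids are nested.

**Lemma 7.3 (Gated Grids).** *There are functions $g_0,\dots,g_D:[-1,1]^D\to[0,1]$ with $\max_\gamma g_\gamma\equiv1$, each computed in $O(D\ell)$ steps. For each $\gamma$ and $e$, a program with $O(D\ell)$ steps returns $\operatorname{key}_{\gamma,e}(z)$ whenever $g_\gamma(z)>0$.*

*Proof.* Put $\kappa=1/(2D+2)$ and
$$g_\gamma(z)=\Big[\tfrac2\kappa\min_i\operatorname{dist}(t_i^\gamma,\mathbb Z)-1\Big].$$
For fixed $i$, the numbers $t_i^\gamma$ are $2\kappa$-separated modulo $1$. So at most one of them is at distance less than $\kappa$ from $\mathbb Z$. There are $D$ coordinates and $D+1$ grids, so some gate equals $1$.

To compute $\operatorname{dist}(t,\mathbb Z)$ on $[0,2^\ell]$, replace $t$ by $|t-2^j|$ for $j=\ell-1,\dots,0$, and return $\min\{t,1-t\}$.

If $g_\gamma(z)>0$, each $t_i^\gamma$ is at distance more than $\kappa/2$ from $\mathbb Z$. For such $t$ and any integer $c$, we have $\mathbf 1_{t\ge c}=[2(t-c)/\kappa]$. With this test, (P2) computes $\lfloor2^{-e}t_i^\gamma\rfloor$. ∎

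Each grid will propose a dictionary index. The next lemma confines the attention to the trusted proposals, with a hidden width that does not depend on $N$. It uses the polynomial familiar from the neighborliness of cyclic polytopes [8].

**Lemma 7.4 (Sparse Attention).** *There is a program with $O(D)$ registers, $O(D^5\log(2N))$ steps and output $u\in\mathbb R^N$ which has the following property.*

*Let the input $(g_\gamma,l_\gamma)_{\gamma=0}^D$ satisfy $g_\gamma\in[0,1]$ and $\max_\gamma g_\gamma=1$. Let $y\in\mathscr Y^N$ and $y^*\in\mathscr Y$. Suppose that $l_\gamma\in\{1,\dots,N\}$ and $d_{\mathscr Y}(y_{l_\gamma},y^*)\le r$ whenever $g_\gamma>0$. Then*
$$d_{\mathscr Y}\big(\eta(\Pi(u),y),y^*\big)\le3C_\eta r.$$

*Proof.* **Step 1 – A separating polynomial.** Clip each $l_\gamma$ to $[1,N]$. Let $\mathcal A=\{l_\gamma:g_\gamma>0\}$, and put
$$\mathsf p(t)=\prod_{\gamma=0}^D\big(g_\gamma(t-l_\gamma)^2+1-g_\gamma\big).$$
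Then $\mathsf p$ vanishes at some point of $\mathcal A$, while $\mathsf p(i)\ge1$ at every integer $i\notin\mathcal A$.

Suppose $|u_i+2\mathsf p(i)|\le1/4$ for $1\le i\le N$. Then $u_i\le\max_ju_j-3/2$ for $i\notin\mathcal A$. In (2.2) we have $\vartheta\ge\max_ju_j-1$, so $\Pi(u)$ is supported in $\mathcal A$.

The points $y_i$ with $i\in\mathcal A$ are within $2r$ of each other. By (2.1), the error is at most $2C_\eta r+r\le3C_\eta r$.

**Step 2 – Computing its coefficients.** The values $\mathsf p(i)$ are linear in the $2D+3$ coefficients of $\mathsf p$. It therefore suffices to compute these coefficients within $1/(8(2D+3)N^{2D+2})$.

Multiplying in the factors one at a time takes $O(D^2)$ additions, subtractions and multiplications, on $O(D)$ registers. The absolute values of the coefficients of each factor sum to at most $(2N)^2$. Hence all exact intermediate values are bounded by $A=(2N)^{2D+2}$.

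We multiply as in [25]. On $[0,1]$ one has $t^2=t-\sum_{j\ge1}4^{-j}\Lambda^{\circ j}(t)$, where $\Lambda(t)=1-|2t-1|$. Truncate this series, rescale, and use $4ab=|a+b|^2-|a-b|^2$. This computes products on $[-2A,2A]$ within $\xi$, in $O(\log(A/\xi))$ steps.

If all errors so far are at most $\xi'\in[\xi,1]$, then the next operation has error at most $(2A+1)\xi'+\xi\le4A\xi'$. The final errors are thus at most $(4A)^{O(D^2)}\xi$, provided this number is at most $1$. So we may take $\log(1/\xi)=O(D^3\log(2N))$, which gives $O(D^5\log(2N))$ steps in total. ∎

Theorem 3.1 is the case $T=0$ of the construction below, and we deduce it there.

### 7.2. Proofs for the Dynamic Case: Upper Bounds

We reduce the target to finitely many tables per time step. The next lemma gives two ways to make the right tables available at the right time.

**Lemma 7.5 (Clock and Tape).** *For finitely many indices $l$, let $S_l\subseteq\{0,\dots,R-1\}$ have $M_l\ge1$ elements, where $R\ge2$. Let $v_{l,n}:S_l\to\{0,\dots,2^{b_l}-1\}$, for $n\in I$, be arbitrary tables with $b_l\ge1$.*

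*Each scheme below provides a homeomorphism $G$ of $\mathbb R^2$, an orbit $(\zeta_n)_{n\in I}$ of $G$ in $[0,\infty)^2$, and for each $l$ a program called a reader. The readers do not depend on $n$. When they are run in order, starting from $\zeta_n$, reader $l$ sends each $a\in S_l$ to $v_{l,n}(a)$. This holds whatever real inputs the other readers receive.*

- ***Clock*** *(for $T<\infty$). The map $G$ takes one step. Reader $l$ takes $O(\sqrt{\tau M_lb_l}+b_l+\log(2M_l)\log R)$ steps.*
- ***Tape*** *(for $T\le\infty$). The map $G$ takes $O(\sum_lM_lb_l)$ steps. Reader $l$ takes $O(M_lb_l)$ steps, and $\zeta_n\in[0,1]^2$.*

*Proof.* **Clock.** Let $G(p,q)=(p+1,q)$ and $\zeta_n=(n+T,0)$. Take $\iota_l$ from Lemma 7.2. The integer $4M_l(n+T)+\iota_l(a)$ determines the pair $(n,a)$ and is less than $4M_l\tau$. Apply Lemma 7.1 to it.

**Tape.** Let $B_0=\sum_lM_lb_l$, and form a bit sequence $(\beta_i)_{i\in\mathbb Z}$ as follows. Positions $nB_0,\dots,(n+1)B_0-1$ list the tables at time $n$, ordered by $l$, then by key, then by digit. For $n\notin I$ these positions hold zeros. As in [16, 22], put
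$$p_i=2\sum_{j\ge0}3^{-j-1}\beta_{i+j},\qquad q_i=2\sum_{j\ge0}3^{-j-1}\beta_{i-1-j},\qquad\chi(t)=[3t-1].$$
Then $\chi(p_i)=\beta_i=\chi(q_{i+1})$. Define $G_0(p,q)=(p',q')$ by
$$q'=\frac{q+2\chi(p)}3,\qquad p'=3p-2\chi(q').$$
This map sends $(p_i,q_i)$ to $(p_{i+1},q_{i+1})$. It has the continuous inverse given by $p=(p'+2\chi(q'))/3$ and $q=3q'-2\chi(p)$. Take $G=G_0^{\circ B_0}$ and $\zeta_n=(p_{nB_0},q_{nB_0})$.

The readers share one register $p$, which starts at $p_{nB_0}$. To read a bit, compute $\chi(p)$ and replace $p$ by $3p-2\chi(p)$. For each $c\in S_l$ in turn, reader $l$ reads the $b_l$ bits of $v_{l,n}(c)$ and adds $v_{l,n}(c)\mathbf 1_{a=c}$ to its output. The updates of $p$ do not involve $a$, so an invalid input cannot affect later readers. ∎

*Proof of Theorem 4.3.*

**Step 1 – The tables.** Choose dictionary points $y_1,\dots,y_N$ within $\varepsilon$ of the centres of the covering balls. This is possible because the ranges of the $Q_q$ increase and have dense union.

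Let $z\in[-1,1]^D$ denote the truncation of $\pi_nx$ to its first $m+1$ terms. It is a linear function of $(x_{n-m},\dots,x_n)$. For each $\gamma$, let $S_\gamma$ be the set of values of $\operatorname{key}_{\gamma,0}$ on truncated histories. It has at most $M$ elements.

Suppose the key $a\in S_\gamma$ occurs at time $n$. Choose a path $x'$ that produces it, and let $v_{\gamma,n}(a)$ be an index $i$ with $d_{\mathscr Y}(y_i,F(x')_n)\le2\varepsilon$. If $a$ does not occur at time $n$, put $v_{\gamma,n}(a)=1$. These entries fit in $b=\lceil\log(2N)\rceil$ bits.

Two histories with the same key differ by at most $\delta$, both in the retained terms and in the tail. Since $\omega_F(\delta)\le\varepsilon$, we get
$$d_{\mathscr Y}(y_i,F(x)_n)\le3\varepsilon\quad\text{for }i=v_{\gamma,n}(\operatorname{key}_{\gamma,0}(z)).\tag{7.1}$$

**Step 2 – Encoder and decoder.** Apply Lemma 7.5 with $R=2^{\ell D}$. Use the clock if $\tau\le M\log(2N)$, and the tape otherwise.

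For $\gamma=0,\dots,D$ in turn, the encoder computes the gate and key of Lemma 7.3, runs reader $\gamma$, and stores the gate and the result. This uses $O(D)$ registers and the number of steps in Table 1.

The decoder's network is the program of Lemma 7.4. By (7.1), that lemma applies with $r=3\varepsilon$. So the error is at most $9C_\eta\varepsilon$, provided the encoder receives $\zeta_n$ at time $n$.

**Step 3 – The hypernetwork.** Give the encoder a first layer that passes on its input and has two extra neurons with zero incoming weights. Let their biases be $\zeta_n$. These are non-negative, so the ReLU leaves them unchanged.

No other parameter depends on $n$. Thus $\theta_n=\theta^*+E\zeta_n$, where $E:\mathbb R^2\to\mathbb R^P$ is a coordinate inclusion and $E^\top\theta^*=0$. Define
$$h(\theta)=\theta^*+E\,G(E^\top\theta).$$
Then $h(\theta_n)=\theta_{n+1}$ for $-T\le n<T$. If $T<\infty$, extend the sequence constantly on both sides.

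The network $h$ has bounded hidden width and depth $O(D\Phi)$. It therefore has $O(P+D\Phi)$ parameters. The encoder's count $P$ is $O(D^2)$ times its depth, and the decoder has $O(D^7\log(2N)+DN)$ parameters. Adding these gives the stated size.

If $T=\infty$, we use the tape, so the orbit is bounded. Every two-sided orbit of $h$ lies in the plane $\theta^*+E\mathbb R^2$, on which $h$ is a bijection. This proves uniqueness. ∎

*Proof of Theorem 3.1.* Apply Theorem 4.3 with $T=0$, $\mathscr K=X^{\mathbb Z}$, weights $(1,0,0,\dots)$ and $F(x)_n=f(x_n)$. Then $D=d$. Compose the encoder at time $0$ with the decoder's network. Merging their adjacent affine layers costs $O(d^2)$ parameters. ∎

*Proof of Corollary 4.4.* For part 1, take
$$\lambda_j=\frac{2^{-j}}{1+\max_{n\in I,\,x\in\mathscr K}|x_{n-j}|}.$$
Then Assumption 4.1 holds, and the range of $F$ is compact. Suppose $\omega_F(\delta)$ did not tend to $0$. By compactness and continuity, there would be an $n\in I$ and two paths that agree up to time $n$ but have different outputs at time $n$. This contradicts causality. So Theorem 4.3 applies for every $\varepsilon>0$.

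In part 2, sufficiency follows from Theorem 4.3. For necessity, consider a GHT with bounded $(\theta_n)$. Its output is a continuous function of the parameter vector and the input window, and these range over a subset of a compact set. Hence its range is totally bounded and its modulus tends to $0$. Both properties pass to uniform limits. ∎

*Proof of the upper bounds in Theorem 4.6.* Constants may now depend on everything except $\varepsilon$, $T$ and $F$. We regard $\mathscr Z$ as a subset of $[-1,1]^D$, with $D=d(m_0+1)$. By shift invariance, $\pi_n\mathscr K=\mathscr Z$ for every $n$.

Put $\varepsilon_j=2^{-j\alpha}$. Let $L$ be the least integer with $\varepsilon_L\le c_0\varepsilon$, and put $\delta=2^{-L}$. Each construction below has error $O(\varepsilon_L)$, which is at most $\varepsilon$ when $c_0$ is small enough.

For each $\gamma$ and $0\le j\le L$, a *cell of level $j$* is a cube of the grid of $\operatorname{key}_{\gamma,L-j}$ that meets $\mathscr Z$. Such cells have side $2^{-j}$, and there are $O(2^{js})$ of them.

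We use the clock if $\tau\le B$, and the tape otherwise. The hypernetwork is built as in Step 3 above, so it has $O(P+\Phi(B,\tau))$ parameters in each case.

**Step 1 – Doubling outputs.** Let $V_j\subseteq\mathscr C$ be a maximal set with pairwise distances greater than $\varepsilon_j$. It has $O(\varepsilon_j^{-s'})$ points.

For each time $n$ and each cell $Q$ of level $j$, choose a path $x'$ with $\pi_nx'\in Q$. Choose $v_j(n,Q)\in V_j$ within $\varepsilon_j$ of $F(x')_n$. Then
$$d_{\mathscr Y}(v_j(n,Q),F(x)_n)\le2\varepsilon_j\quad\text{whenever }\pi_nx\in Q.\tag{7.2}$$
If $Q'$ is the parent of $Q$, it follows that
$$d_{\mathscr Y}\big(v_j(n,Q),v_{j-1}(n,Q')\big)\le2\varepsilon_j+2\varepsilon_{j-1}\le6\varepsilon_j.$$

By the doubling property, each point of $V_{j-1}$ has $O(1)$ points of $V_j$ within this distance. Fix an ordering of them. The table of level $j\ge1$ stores only the rank of $v_j(n,Q)$ in the ordering attached to $v_{j-1}(n,Q')$. The table of level $0$ stores an index in $V_0$. Thus every entry has $O(1)$ bits.

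For each grid, the encoder goes through the levels in order. At level $j$ it computes the key and reads the rank. It then converts the pair (previous index, rank), written as one integer, into the new index by (P3). The costs are:

- $O(\sum_j\varepsilon_j^{-s'})=O(\varepsilon^{-s'})$ steps for the conversions;
- $O(L^2)$ steps for the keys and gates;
- $O(\sum_j2^{js})=O(B)$ steps for the readers, with the tape;
- $O(\sum_j\sqrt{\tau2^{js}}+L^3)=O(\sqrt{B\tau})$ steps for the readers, with the clock.

Here we used $L^3=O(\sqrt B)$. The number of registers is bounded, so $P=O(\Phi(B,\tau)+\varepsilon^{-s'})$.

Choose dictionary points within $\varepsilon_L$ of the points of $V_L$. By (7.2), Lemma 7.4 applies with $r=3\varepsilon_L$. The resulting decoder has $O(\varepsilon^{-s'})$ parameters.

**Step 2 – Euclidean outputs.** Treat each coordinate of $F$ separately. Put $v_{-1}=0$. Let $v_j(n,Q)$ be a point of $v_{j-1}(n,Q')+\varepsilon_j\mathbb Z$ nearest to the value at the chosen path.

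Then (7.2) holds again, and $(v_j-v_{j-1})/\varepsilon_j$ is an integer in $[-6,6]$. Store this integer plus $6$. The conversions are now affine, so $P=O(\Phi(B,\tau))$.

Let $v^\gamma$ be the final value from grid $\gamma$, clipped to $[-1,1]$. The encoder returns
$$\max_\gamma\min\{v^\gamma,\,2g_\gamma-1\}.$$
Let $t\in[-1,1]$ be the true coordinate. Terms with $g_\gamma=0$ equal $-1$, and all other terms are at most $t+2\varepsilon_L$. A term with $g_\gamma=1$ is at least $t-2\varepsilon_L$. So the result lies in $[-1,1]$ and is within $2\varepsilon_L$ of $t$.

For the dictionary, take the $k+1$ vertices of a simplex containing $[-1,1]^k$. The decoder's network returns barycentric coordinates, which $\Pi$ leaves unchanged.

**Step 3 – Wasserstein outputs.** Let $\nu=\lceil1/\varepsilon_L\rceil$ and $N=\nu^k$. Divide $[0,1]^k$ into $N$ equal cubes. List their centres $a_1,\dots,a_N$ along a snake path, so that consecutive centres are at distance $1/\nu$. The dictionary consists of the Dirac masses at these centres.

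Given a probability measure, move the mass of each cube to its centre. This costs at most $\sqrt k/\nu$. Next, round the cumulative masses along the list down to multiples of $1/N$. This moves less than $1/N$ of mass across each of the $N-1$ edges of the path, and so costs at most $1/\nu$.

The result has masses $n_i/N$, where the $n_i$ are non-negative integers with sum $N$. Encode it by the $2N$-bit word $1^{n_1}0\,1^{n_2}0\cdots1^{n_N}0$.

For each time and each cell of level $L$, store the word for the value of $F$ at a chosen path. This is $O(B)$ bits per time step. The encoder returns the gates and the words, with $P=O(\Phi(B,\tau)+N)$.

The decoder first forms
$$g'_\gamma=\min\Big\{1,\sum_{i\le\gamma}g_i\Big\}-\min\Big\{1,\sum_{i<\gamma}g_i\Big\}.$$
These numbers are non-negative, sum to $1$, and vanish when $g_\gamma=0$.

It then reads each word from the left by (P2). Let $\beta$ be the current bit of word $\gamma$, and let $Z$ be the number of earlier zeros in that word. Simultaneously for all $i\le N$, it adds
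$$N^{-1}\big(\min\{\beta,g'_\gamma\}-|Z+1-i|\big)_+$$
to an accumulator $u_i$. If $g_\gamma=0$, this adds nothing, whatever the registers contain. Otherwise the word is valid, and it contributes $g'_\gamma n_i/N$ in total.

Thus $u\in\Delta_N$, and the output is a convex combination of measures within $O(\varepsilon_L)$ of $F(x)_n$. Convexity of the $1$-Wasserstein distance bounds the error by $O(\varepsilon_L)$. The decoder has $O(N)$ registers and $O(N)$ steps, hence $O(\varepsilon^{-3k})$ parameters. ∎

### 7.3. Proofs for the Dynamic Case: Lower Bounds

We use the following consequence of Warren's theorem [24]; see [10, Corollary 2.1].

> *Any $S\ge1$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables realize at most $(8e\Delta S)^V$ sign vectors in $\{-,0,+\}^S$.*

The key observation is that the orbit $(\theta_n)$ does not depend on the input path. Each hypernetwork neuron therefore contributes only one bit per time step, however many paths are tested. In this subsection $c_1$ is an absolute constant, and $\operatorname{sgn}0=-1$.

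**Lemma 7.6 (Counting Sign Arrays).** *Let $T<\infty$. Fix paths $x^{n,i}$ for $n\in I$ and $1\le i\le M$, and maps $\varphi_1,\dots,\varphi_J$ satisfying (F3). Consider all GHTs of size at most $W$ whose hypernetwork has at most $U$ hidden neurons. The number of arrays*
$$\big(\operatorname{sgn}\varphi_j(\hat F(x^{n,i})_n)\big)_{n,i,j}$$
*that they produce has logarithm at most*
$$U\tau+c_1W^2+c_1JW\log(2MJ\tau W).$$

*Proof.* **Step 1 – Fixing the itinerary.** The widths of the three networks sum to at most $W$, so there are $2^{O(W)}$ architectures. There are at most $\tau$ values of $\min\{H,T\}$. Fix both.

The *itinerary* records which hypernetwork neurons have positive pre-activation in each update between times $-T$ and $T$. There are at most $2^{U\tau}$ itineraries. Fix one.

Let $\xi\in\mathbb R^W$ list $\theta_{-T}$ and the parameters of the hypernetwork and the decoder, padded with zeros. Along the fixed itinerary, each ReLU of the hypernetwork acts as the identity or as zero. Each affine layer raises the degree in $\xi$ by at most one. So the entries of every $\theta_n$, $n\in I$, are fixed polynomials in $\xi$ of degree at most $\tau W$.

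**Step 2 – Fixing the remaining non-linearities.** The *state* of a test $(n,i)$ consists of the hidden neurons of the encoder and decoder with positive pre-activation, together with the support $A$ of $\Pi(u)$. There are at most $2^W$ candidate states.

For each candidate, compute the pre-activations as if it were the true state. Compute in the same way the numbers
$$u_l-\frac{\sum_{a\in A}u_a-1}{\#A},\qquad l=1,\dots,N.\tag{7.3}$$
This gives at most $W$ polynomials in $\xi$, of degree at most $\tau W^2$.

By induction over the layers and (2.2), a candidate is the true state exactly when these polynomials are positive at its listed neurons and on $A$, and non-positive elsewhere. So the signs of at most $M\tau W2^W$ polynomials determine the states of all tests. By Warren's bound, the logarithm of the number of possible families of states is $O(W^2+W\log(2M\tau W))$. Fix one family.

**Step 3 – The outputs.** The attention weights are now given by (7.3) on $A$, and are zero elsewhere. By (F3), each $\varphi_j(\hat F(x^{n,i})_n)$ is a fixed polynomial in $\xi$ and the $JN$ numbers $\varphi_j(y_l)$.

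There are $MJ\tau$ such polynomials. They have degree at most $\tau W^2+1$ and at most $2JW$ variables. Apply Warren's bound again, and multiply the counts from the three steps. ∎

The next proposition allows any weights $\lambda_j$ for which the histories are bounded.

**Proposition 7.7 (General Lower Bound).** *Suppose $\mathscr C$ has a $(J,r)$-frame with $r\ge4\varepsilon$. Suppose that each set $\pi_n\mathscr K$, $n\in\mathbb Z$, contains $M$ points with $|z-z'|^\alpha\ge2r$ for distinct $z,z'$. Suppose also that $J\le AM^{1-\kappa}$ for some $A\ge1$ and $\kappa\in(0,1]$. Then, for all $T\le\infty$,*
$$W(\varepsilon,T)\ge c_{A,\kappa}\,\Phi(MJ,\tau).$$
*Moreover, for some $F\in\mathcal F$, every GHT with $\operatorname{err}_\infty(F,\hat F)\le\varepsilon$ has at least $MJ/8$ hidden neurons in its hypernetwork.*

*Proof.* **Step 1 – Random targets.** Let $z_i$ be points at mutual distance at least $2r$ in a metric space with metric $\varrho$. Any signed sum
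$$\sum_i\pm\big(r-\varrho(\cdot,z_i)\big)_+\tag{7.4}$$
is bounded by $r$, since at most one term is non-zero at each point. It is also $1$-Lipschitz. Indeed, if different terms $i,i'$ are non-zero at $z,z'$, the two values differ by at most $2r-\varrho(z,z_i)-\varrho(z',z_{i'})\le\varrho(z,z')$. In all other cases only one term is involved.

Choose paths $x^{n,i}$ whose histories at time $n$ are the $M$ separated points. For independent uniform signs $\varsigma_{n,i,j}$, define
$$F^\varsigma(x)_n=\sigma\Big(\Big(\sum_{i=1}^M\varsigma_{n,i,j}\big(r-|\pi_nx-\pi_nx^{n,i}|^\alpha\big)_+\Big)_{j=1}^J\Big).$$
Since $|z-z'|^\alpha$ is a metric, (7.4) and (F1) show that $F^\varsigma\in\mathcal F$. They also give $\varphi_j(F^\varsigma(x^{n,i})_n)=r\varsigma_{n,i,j}$.

**Step 2 – A model serves few targets.** Let $T<\infty$, and suppose $\operatorname{err}_T(F^\varsigma,\hat F)\le\varepsilon$. If $\operatorname{sgn}\varphi_j(\hat F(x^{n,i})_n)\ne\varsigma_{n,i,j}$, then this coordinate is wrong by at least $r$. By (F2), this happens for at most $J\varepsilon/r\le J/4$ indices $j$ per test.

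So $\varsigma$ differs from the sign array of $\hat F$ in at most a quarter of the $MJ\tau$ positions. For a fixed array, Hoeffding's inequality bounds the probability of this by $e^{-MJ\tau/8}\le2^{-MJ\tau/8}$.

Let $p_T(W,U)$ be the probability that some GHT as in Lemma 7.6 satisfies $\operatorname{err}_T(F^\varsigma,\hat F)\le\varepsilon$. A union bound gives
$$\log p_T(W,U)\le\Big(U-\frac{MJ}8\Big)\tau+c_1W^2+c_1JW\log(2MJ\tau W).\tag{7.5}$$

**Step 3 – The size.** For $W=W(\varepsilon,T)<\infty$ we have $p_T(W,W)=1$. If $W>MJ/16$, we are done. Otherwise (7.5) gives
$$\frac{MJ\tau}{16}\le c_1W^2+2c_1JW\log(2MJ\tau).$$
Hence $W$ is at least an absolute constant times
$$\min\Big\{\sqrt{MJ\tau},\ \frac{M\tau}{\log(2MJ\tau)}\Big\}.$$
The ratio of the second entry to the first is
$$\frac{\sqrt{M\tau/J}}{\log(2MJ\tau)}\ \ge\ \frac{A^{-1/2}(M\tau)^{\kappa/2}}{\log\big(2A(M\tau)^2\big)},$$
which is bounded below by a positive constant depending only on $A$ and $\kappa$. This proves the bound for finite $T$. The case $T=\infty$ follows because $W(\varepsilon,\infty)\ge W(\varepsilon,T)$ for every finite $T$.

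**Step 4 – The hypernetwork.** Fix integers $W$ and $U<MJ/8$. By (7.5), $p_T(W,U)\to0$ as $T\to\infty$. There are countably many pairs $(W,U)$. So, for almost every $\varsigma$, no GHT with fewer than $MJ/8$ hidden hypernetwork neurons approximates $F^\varsigma$ within $\varepsilon$ at all times. ∎

*Proof of the lower bounds in Theorem 4.6, and of Corollary 4.7.* We apply Proposition 7.7 with some $r\in[4\varepsilon,8\varepsilon]$. A maximal $(2r)^{1/\alpha}$-separated subset of $\mathscr Z$ is also a cover at that radius. So we may take $M\ge c\,\varepsilon^{-s/\alpha}$.

In case (a), the first coordinate axis and the first coordinate form a $(1,1)$-frame. In cases (a) and (b), restrict the frame to $r=4\varepsilon$, and take $J=A=\kappa=1$.

In case (c), let $\nu$ be the largest even integer not exceeding $1/(8\varepsilon)$. Put $r=1/(2\nu)$ and $J=\nu^k/2$. Divide $[0,1]^k$ into $\nu^k$ equal cubes, and group their centres into $J$ adjacent pairs $(a_j,a_j')$, each at distance $2r$. With $\|\cdot\|$ the Euclidean norm, define
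$$\sigma(t)=\frac1{2J}\sum_j\Big(\big(1+\tfrac{t_j}r\big)\delta_{a_j}+\big(1-\tfrac{t_j}r\big)\delta_{a_j'}\Big),$$
$$\varphi_j(\mu)=J\int\Big((r-\|y-a_j\|)_+-(r-\|y-a_j'\|)_+\Big)\,\mu(dy).$$

Moving mass within each pair transports $\sigma(t)$ to $\sigma(t')$ at cost $J^{-1}\sum_j|t_j-t_j'|\le|t-t'|$. Direct evaluation gives $\varphi_j(\sigma(t))=t_j$. This proves (F1). Every signed sum of the integrands has the form (7.4) and is therefore $1$-Lipschitz, which gives (F2). Property (F3) is linearity of the integral.

Finally, $J\asymp\varepsilon^{-k}$, so $J\le AM^{1-\kappa}$ with $\kappa=1-\alpha k/s>0$ and $A$ independent of $\varepsilon$.

In all three cases $MJ\ge cB$, and Proposition 7.7 gives both statements. ∎
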